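# A short convergence proof for inertial hybrid steepest descent algorithms for split monotone variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**MSC Classification:** 47H10; 47J25; 65K10

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Zhou, Tan and Li for their two inertial hybrid steepest descent algorithms. We examine only the steps at which the distance to the solution fails to contract, and one inequality shows that these steps land ever closer to the solution. No preliminary boundedness proof, lemma on recursive inequalities or calculus of averaged mappings is needed. The original statement lacks a hypothesis on the step size factors $\sigma_n$, and a scalar example shows that it is false as printed. We prove it when $\beta_n/\sigma_n\to0$, where $\beta_n$ is the steepest descent parameter. This is weaker than the condition tacitly used in the original proof. Under the printed hypotheses alone, the same argument shows that the conclusion holds exactly when the residual of the second inclusion tends to zero.

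**KEYWORDS:** adaptive step size, hybrid steepest descent method, inertial technique, split monotone variational inclusion, strong convergence

## 1 | INTRODUCTION

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Its best known solver is Byrne's CQ method [2], which López et al. [3] equipped with a step size that does not involve the operator norm. Moudafi [4] extended the problem to the split monotone variational inclusion problem (SMVIP):

$$\text{find } x\in\mathcal H_1 \text{ with } 0\in f_1(x)+B_1(x)\ \text{ and }\ 0\in f_2(Ax)+B_2(Ax). \tag{1}$$

Zhou, Tan and Li [5] proposed two algorithms for (1). They combine the adaptive step size with Yamada's hybrid steepest descent method [6] and the inertial extrapolation of Alvarez and Attouch [7]. Their main result [5, Theorems 1 and 2] asserts that both algorithms converge in norm to the solution of a variational inequality over the solution set of (1).

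Results of this type are usually proved in three stages. One first shows by induction that the iterates are bounded. A second estimate then gives a recursion

$$s_{n+1}\le(1-a_n)s_n+a_nb_n \tag{2}$$

for the squared distance $s_n$ to the solution. Finally one verifies the hypotheses of a lemma on real sequences, such as those of Xu [8], Maingé [9], Saejung and Yotkaew [10], or He and Yang [11]. The proof in [5] follows this plan and uses [11].

General convergence theorems for quasi-nonexpansive mappings are due to Aoyama and Kohsaka [12] and, for split problems, to Cegielski and Al-Musallam [13]. For Halpern's iteration, Khatibzadeh and Mohebbi [14, Theorem 2.3] give a compact version of the three-stage argument based on [10]. The recent work of Barros et al. [15, Lemma 3.1] also uses an auxiliary lemma on sequences.

This paper makes two contributions. The first is a proof that needs neither the boundedness stage nor a lemma on sequences. For an explicit constant $c>0$, we consider the indices at which

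$$s_{n+1}>(1-c\beta_n)s_n .$$

At such an index $s_n$ can be eliminated from the basic estimate. What remains is inequality (12) below, which is no longer a recursion. Along these indices it gives boundedness, vanishing residuals and convergence. At all other indices the distance contracts by definition. The argument treats both algorithms at once.

The second contribution is a necessary repair of the statement. In [5] the factors $\sigma_n$ are arbitrary numbers in $(0,1)$, and in that generality the theorem is false (Example 6.1). The proof there infers that a residual tends to zero from the fact that its square, multiplied by $\lambda_n(1-\sigma_n)$, does so. This inference is justified when $\liminf\sigma_n(1-\sigma_n)>0$. We need only the weaker condition $\beta_n/\sigma_n\to0$. Moreover, Theorem 1(ii) uses no added hypothesis and covers every run for which the printed conclusion is true.

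Several ingredients are borrowed. Looking back to the last exceptional index is Maingé's idea [9], and his exceptional indices are those at which $s_n$ increases. Dividing the residual by $\beta_n$, and ratio conditions on the parameters, are familiar from work on Halpern-type proximal methods, where they are combined with boundedness and Xu's lemma (we recall this from, for example, [16]). Lemmas 1–3 are standard facts, which we prove directly. What we add is the threshold $1-c\beta_n$ and the resulting elimination of the recursion.

Section 2 contains two elementary lemmas, and Sect. 3 states the algorithms. The theorem is proved in Sect. 4 and specialized in Sect. 5. Section 6 gives the counterexample.

## 2 | PRELIMINARIES

All Hilbert spaces are real and nonzero. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Given $\eta,\vartheta>0$, a mapping $T:\mathcal H\to\mathcal H$ is *$\eta$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. It is *$\vartheta$-inverse strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\vartheta\|Tx-Ty\|^2$ for all $x,y$.

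We use four textbook facts without proof:

- Banach's contraction principle.
- A bounded sequence in $\mathcal H$ has a weakly convergent subsequence.
- For $\gamma>0$, the resolvent $J_\gamma^B=(I+\gamma B)^{-1}$ of a maximal monotone mapping $B$ is single-valued and defined everywhere.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and for $p\in C$,

$$p=P_Cz\iff\langle z-p,x-p\rangle\le0\quad\forall x\in C. \tag{3}$$

**Lemma 1.** Let $f:\mathcal H\to\mathcal H$ be $\vartheta$-inverse strongly monotone, let $B$ be maximal monotone, and let $0<\gamma<2\vartheta$. Put $G=I-J_\gamma^B(I-\gamma f)$ and $\kappa=1-\frac{\gamma}{2\vartheta}>0$. Then

$$2\langle Gx-Gy,x-y\rangle\ge(1+\kappa)\|Gx-Gy\|^2\quad\forall x,y\in\mathcal H. \tag{4}$$

Consequently:

(i) if $v_n\rightharpoonup v$ and $Gv_n\to0$, then $Gv=0$;

(ii) the set $G^{-1}(0)=\{x:0\in f(x)+B(x)\}$ is closed and convex.

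*Proof.* Put $d=x-y$, $g=Gx-Gy$ and $e=\gamma(f(x)-f(y))$. Since $Gx-\gamma f(x)\in\gamma B(x-Gx)$, and likewise for $y$, monotonicity gives $\langle g-e,d-g\rangle\ge0$. Hence

$$\langle g,d\rangle\ge\|g\|^2+\tfrac{\vartheta}{\gamma}\|e\|^2-\|e\|\|g\|\ge\big(1-\tfrac{\gamma}{4\vartheta}\big)\|g\|^2,$$

which is (4). For (i), take $x=v_n$ and $y=v$ in (4) and pass to the limit.

The equality in (ii) follows from the definition of the resolvent. Further, $Gx=0$ if and only if $2\langle Gy,y-x\rangle\ge\|Gy\|^2$ for all $y$: use (4) in one direction and $y=x$ in the other. Each of these inequalities defines a closed convex set of points $x$. □

**Lemma 2.** Let $F:\mathcal H\to\mathcal H$ be $L$-Lipschitz continuous and $2c$-strongly monotone. For $0<t\le c/L^2$,

$$\|(I-tF)x-(I-tF)y\|^2\le(1-3ct)\|x-y\|^2\quad\forall x,y\in\mathcal H. \tag{5}$$

Every nonempty closed convex set $C$ contains exactly one point $p$ with $\langle Fp,x-p\rangle\ge0$ for all $x\in C$, and $p=P_C(I-F)p$.

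*Proof.* Expanding the square gives the factor $1-4ct+L^2t^2\le1-3ct$. By (3), for every $t>0$ the points $p$ in question are the fixed points of $P_C(I-tF)$. For small $t$ this mapping is a contraction by (5). □

## 3 | THE ALGORITHMS

As in [5], the solution set $\Omega$ of (1) is assumed nonempty, and the data satisfy the following assumptions.

- **(A1)** $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear, with adjoint $A^*$.
- **(A2)** $f_i:\mathcal H_i\to\mathcal H_i$ is $\vartheta_i$-inverse strongly monotone for $i=1,2$.
- **(A3)** $B_i:\mathcal H_i\to2^{\mathcal H_i}$ is maximal monotone for $i=1,2$.
- **(A4)** $h:\mathcal H_1\to\mathcal H_1$ has Lipschitz constant $L_1>0$.
- **(A5)** $D:\mathcal H_1\to\mathcal H_1$ has Lipschitz constant $L_2$ and is $\eta$-strongly monotone.

The conditions imposed on the parameters in [5] are these.

- **(C1)** $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.
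- **(C2)** $\alpha_n\in[0,1)$, $\sigma_n\in(0,1)$ and $\alpha_n\|x_n-x_{n-1}\|=o(\beta_n)$.
- **(C3)** $0<\gamma<2\vartheta$, where $\vartheta=\min\{\vartheta_1,\vartheta_2\}$.
- **(C4)** $0\le\tau L_1<\theta:=1-\sqrt{1-\mu(2\eta-\mu L_2^2)}$ and $0<\mu<\min\{\frac1{2\eta},\frac{2\eta}{L_2^2}\}$.

Since $\eta\le L_2$, the radicand is at least $(1-\mu\eta)^2$, so $\theta\le\mu\eta$. Thus (C4) implies the following condition, which is all we shall use of it.

- **(C4′)** $0\le\tau L_1<\mu\eta$.

Put $W_i=J_\gamma^{B_i}(I-\gamma f_i)$ and $G_i=I-W_i$. Lemma 1 applies to $G_1$ and $G_2$ with the same $\kappa$. In particular, $\Omega=\{x:G_1x=0,\ G_2Ax=0\}$ is closed and convex.

Both algorithms start from arbitrary $x_0,x_1\in\mathcal H_1$ and set

$$u_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_n\tau h(y_n)+(I-\beta_n\mu D)y_n .$$

They pass from $u_n$ to $y_n$ by the same two moves, taken in opposite orders. We call the starting points of these moves $v_n$ and $w_n$.

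**Algorithm 1.** $\quad w_n=u_n,\qquad v_n=w_n-\lambda_nA^*G_2Aw_n,\qquad y_n=v_n-G_1v_n.$

**Algorithm 2.** $\quad v_n=u_n,\qquad w_n=v_n-G_1v_n,\qquad y_n=w_n-\lambda_nA^*G_2Aw_n.$

In both cases,

$$\lambda_n=\frac{\sigma_n\|G_2Aw_n\|^2}{\|A^*G_2Aw_n\|^2}\ \text{ if } G_2Aw_n\ne0,\qquad\lambda_n=0\ \text{ otherwise.} \tag{6}$$

**Lemma 3.** In either algorithm $\lambda_n$ is well defined. Put $R_n=\|G_1v_n\|^2+\lambda_n\|G_2Aw_n\|^2$. Then

$$\|y_n-p\|^2+\kappa R_n\le\|u_n-p\|^2\quad\forall p\in\Omega, \tag{7}$$

$$\max\{\|y_n-v_n\|,\|y_n-w_n\|\}\le2\sqrt{R_n},\qquad\sigma_n\|G_2Aw_n\|^2\le\|A\|^2R_n. \tag{8}$$

*Proof.* Let $p\in\Omega$ and $g=G_2Aw_n$. By (4),

$$2\langle G_1v_n,v_n-p\rangle\ge(1+\kappa)\|G_1v_n\|^2,\qquad2\langle A^*g,w_n-p\rangle\ge(1+\kappa)\|g\|^2 .$$

So $g\ne0$ implies $A^*g\ne0$, and (6) makes sense. In all cases $\lambda_n\|A^*g\|^2=\sigma_n\|g\|^2$. This gives the second part of (8), and also $\|\lambda_nA^*g\|^2\le\lambda_n\|g\|^2$. Each move therefore has length at most $\sqrt{R_n}$, which gives the first part of (8). Expanding the squares, we find

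$$\|v_n-G_1v_n-p\|^2\le\|v_n-p\|^2-\kappa\|G_1v_n\|^2,$$

$$\|w_n-\lambda_nA^*g-p\|^2\le\|w_n-p\|^2-\kappa\lambda_n\|g\|^2 .$$

Chaining these in the order of the moves yields (7). □

*Remark 1.* In [5] the algorithms stop when $y_n=u_n$ (in Algorithm 2, when also $w_n=u_n$). In that case (7) gives $R_n=0$, and then (8) gives $u_n=v_n=w_n\in\Omega$. The convergence theorem concerns infinite runs, so we omit the stopping test.

## 4 | CONVERGENCE ANALYSIS

**Theorem 1.** Assume $\Omega\neq\emptyset$, (A1)–(A5), (C1)–(C3), and either (C4) or just (C4′). Then exactly one point $x^*\in\Omega$ satisfies

$$\langle(\mu D-\tau h)x^*,x-x^*\rangle\ge0\quad\forall x\in\Omega, \tag{9}$$

and $x^*=P_\Omega(I-\mu D+\tau h)x^*$. Let $\{x_n\}$ be generated by Algorithm 1 or Algorithm 2.

(i) If $\beta_n/\sigma_n\to0$, in particular if $\liminf\sigma_n>0$, then $x_n\to x^*$.

(ii) For arbitrary $\sigma_n\in(0,1)$, we have $x_n\to x^*$ if and only if $G_2Aw_n\to0$.

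*Proof.* The mapping $F=\mu D-\tau h$ is Lipschitz continuous and $2c$-strongly monotone, where $2c=\mu\eta-\tau L_1>0$. Lemma 2 gives the point $p=x^*$. Note that $x_{n+1}=y_n-\beta_nFy_n$.

If $x_n\to p$, then $u_n\to p$ by (C2). The mappings $G_i$ are continuous by (4), so $w_n\to p$ and $G_2Aw_n\to0$. It remains to prove that $s_n:=\|x_n-p\|^2\to0$ when either $\beta_n/\sigma_n\to0$ or $G_2Aw_n\to0$. We consider only indices $n$ so large that (5) holds with $t=\beta_n$ and $3c\beta_n\le\frac12$.

**The basic estimate.** By (7), Young's inequality and $\|u_n-x_n\|=o(\beta_n)$,

$$\|y_n-p\|^2+\kappa R_n\le(1+c\beta_n)s_n+\Big(1+\frac1{c\beta_n}\Big)\|u_n-x_n\|^2=(1+c\beta_n)s_n+o(\beta_n). \tag{10}$$

By (5), applied to $y_n$ and $p$,

$$s_{n+1}+2\beta_n\langle Fp,x_{n+1}-p\rangle\le\|x_{n+1}-p+\beta_nFp\|^2\le(1-3c\beta_n)\|y_n-p\|^2 .$$

Since $(1-3c\beta_n)(1+c\beta_n)\le(1-c\beta_n)^2$, the two inequalities combine to give

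$$s_{n+1}+\frac\kappa2R_n\le(1-c\beta_n)^2s_n+2\beta_n\langle Fp,p-x_{n+1}\rangle+o(\beta_n). \tag{11}$$

**The steps that do not contract.** Let

$$K=\{n:\ s_{n+1}>(1-c\beta_n)s_n\}.$$

If $K$ is finite, then $s_{n+1}\le e^{-c\beta_n}s_n$ for all large $n$, and $s_n\to0$ by (C1). Suppose that $K$ is infinite. For $n\in K$, the first term on the right of (11) is at most $(1-c\beta_n)s_{n+1}$. Subtracting this and dividing by $\beta_n$, we obtain

$$c\,\|x_{n+1}-p\|^2+\frac{\kappa R_n}{2\beta_n}\le2\langle Fp,p-x_{n+1}\rangle+o(1),\qquad n\in K. \tag{12}$$

In the next two paragraphs, all bounds and limits are taken along $n\in K$.

The left side of (12) is quadratic in $\|x_{n+1}-p\|$, while the right side grows at most linearly. Hence $x_{n+1}$ is bounded and $R_n=O(\beta_n)$. Since $s_n\le2s_{n+1}$, (10) shows that $y_n$ is bounded, so $x_{n+1}-y_n=-\beta_nFy_n\to0$. The definition of $R_n$ and (8) now give

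$$x_{n+1}-v_n\to0,\qquad x_{n+1}-w_n\to0,\qquad G_1v_n\to0,\qquad\|G_2Aw_n\|^2=O(\beta_n/\sigma_n).$$

Thus $G_2Aw_n\to0$ under either hypothesis.

If a subsequence of $x_{n+1}$ converges weakly to $q$, then $v_n\rightharpoonup q$ and $Aw_n\rightharpoonup Aq$ along it. Lemma 1(i) gives $q\in\Omega$, and (9) gives $\langle Fp,p-q\rangle\le0$. As $x_{n+1}$ is bounded, it follows that the right side of (12) has upper limit at most $0$. Therefore $s_{n+1}\to0$ along $K$.

**The remaining steps.** For any large $n$, let $k(n)$ be the largest element of $K$ below $n$. Steps outside $K$ do not increase the distance to $p$, so $s_n\le s_{k(n)+1}$. Since $k(n)\to\infty$, we conclude that $s_n\to0$. □

The choice $D=I$, $\mu=1$ is excluded by (C4), but it satisfies (C4′) whenever $0\le\tau L_1<1$. The viscosity, Halpern and Mann-type variants in [5] are therefore direct special cases.

**Corollary 1.** Assume $\Omega\ne\emptyset$, (A1)–(A3), (C1)–(C3) and $\beta_n/\sigma_n\to0$. Let $h$ be a contraction on $\mathcal H_1$, and in either algorithm take

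$$x_{n+1}=\beta_nh(y_n)+(1-\beta_n)y_n .$$

Then $x_n$ converges in norm to the unique point $x^*=P_\Omega h(x^*)$. If $h\equiv u$, the limit is $P_\Omega u$. For $u=0$ this is the element of $\Omega$ of least norm.

*Proof.* Apply Theorem 1(i) with $D=I$ and $\mu=\tau=\eta=1$. □

## 5 | THEORETICAL APPLICATIONS

Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty closed convex sets. Their normal cone mappings $N_C$ and $N_Q$ are maximal monotone, with resolvents $P_C$ and $P_Q$. The three problems treated in [5, Theorems 3–8] arise as follows.

| Problem | Data | $W_1$ | $W_2$ |
|---|---|---|---|
| Split variational inclusion | $f_1=f_2=0$ | $J_\gamma^{B_1}$ | $J_\gamma^{B_2}$ |
| Split variational inequality | $B_1=N_C$, $B_2=N_Q$ | $P_C(I-\gamma f_1)$ | $P_Q(I-\gamma f_2)$ |
| Split feasibility | both choices | $P_C$ | $P_Q$ |

Under the hypotheses of Theorem 1(i), both algorithms converge in norm in each case to the solution of (9) over the corresponding solution set. In the first and third cases (C3) allows every $\gamma>0$, because the zero mapping is $\vartheta$-inverse strongly monotone for every $\vartheta>0$.

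## 6 | A SCALAR EXAMPLE

We now show that (A1)–(A5) and (C1)–(C4) alone do not imply convergence to $x^*$.

**Example 6.1.** Let $\{\beta_n\}$ satisfy (C1), and let $\sigma_n\in(0,1)$ satisfy $\sigma_n\le M\beta_n$ for some constant $M$. One such choice is $\sigma_n=\beta_n=1/(n+1)$.

Take $\mathcal H_1=\mathcal H_2=\mathbb R$, $A=I$, $f_1=f_2=0$, $B_1=0$, $B_2=N_{\{0\}}$ and $\gamma=\vartheta_1=\vartheta_2=1$. Then $G_1=0$, $G_2=I$ and $\Omega=\{0\}$.

Take also $D=I$, $h\equiv1$, $\eta=L_2=1$, $L_1=\frac12$, $\mu=\tau=\frac14$ and $\alpha_n=0$. Then $\tau L_1=\frac18<\frac14=\theta$, and all of (A1)–(A5) and (C1)–(C4) hold. Both algorithms reduce to

$$y_n=(1-\sigma_n)x_n,\qquad x_{n+1}=\Big(1-\frac{\beta_n}4\Big)(1-\sigma_n)x_n+\frac{\beta_n}4 .$$

Put $a=1/(1+4M)$ and start from $x_0=x_1=1\ge a$. If $x_n\ge a$, then

$$x_{n+1}\ge\Big(1-\frac{\beta_n}4-M\beta_n\Big)a+\frac{\beta_n}4=a .$$

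Hence $x_n\ge a>0$ for all $n$. The stopping test is never met, and $x_n$ does not converge to $x^*=0$.

*Remark 2.* The example shows that $\beta_n=o(\sigma_n)$ cannot be relaxed to $\beta_n=O(\sigma_n)$ in Theorem 1(i). It applies whenever $\liminf\beta_n/\sigma_n>0$. So if $\beta_n/\sigma_n$ has a limit in $[0,\infty]$, then convergence to $x^*$ holds for all admissible data exactly when that limit is $0$.

## 7 | CONCLUSION

Under the hypotheses of Zhou, Tan and Li together with $\beta_n/\sigma_n\to0$, strong convergence of both algorithms follows from one estimate, read at the steps that fail to contract. Some condition on $\sigma_n$ is unavoidable, and this one is weaker than the condition implicit in the original proof. The argument uses only textbook facts about Hilbert spaces and three short lemmas proved above. It also allows (C4) to be replaced by $0\le\tau L_1<\mu\eta$.
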